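# How Many Sources Can an Outlier Spoil? Worst-Case Loss of the Complex-Valued FastICA Estimator with a Weighted Unitary Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** The influence function of FastICA is unbounded, but it does not tell how much of the demixing matrix an outlier can ruin. We answer this question for global maximizers of the complex-valued FastICA cost under the covariance-weighted unitary constraint. The $n$ sources are independent and symmetric with bounded fourth moments, and the cost is smooth and satisfies a margin condition. The contamination lies in a subspace of dimension $m$; for example, it may consist of $m$ outliers of any size. Let $\ell_k$ be the fraction of the power of the $k$th output that does not come from its strongest source. For the symmetric estimator, we prove $\sum_k\ell_k\le Cm$. For the deflationary estimator, we prove $\sum_k\ell_k^2\le Cm$, and hence $\sum_k\ell_k\le C\sqrt{mn}$, provided that the sources are at most weakly noncircular and the nonlinearity is the kurtosis or is bounded above by a quadratic. The constants depend neither on $n$ nor on the outliers. Both orders are attained by the kurtosis cost with circular sources. In particular, one outlier can cause a total loss of order $\sqrt n$ under deflation, but only a bounded loss under symmetric extraction.

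**Keywords:** complex-valued independent component analysis; FastICA; robustness; weighted unitary constraint; error propagation

**MSC:** 62F35; 62H25; 94A12

## 1. Introduction

Independent component analysis (ICA) recovers independent sources from their linear mixtures. For complex-valued signals, a standard tool is the FastICA method of Bingham and Hyvärinen [1], extended to noncircular sources by Novey and Adali [2]. It optimizes the mean of a nonlinear function of the outputs, subject to the outputs being white. The demixing vectors are found either simultaneously (symmetric version) or one at a time (deflationary version).

Its robustness has mainly been studied through the influence function (IF). Ollila [3] showed that the IF of the real deflationary estimator is unbounded for every nonlinearity. Chao and Douglas [4] and E et al. [5] proposed the Huber and Tukey nonlinearities for complex data. E and Yang [6] formulated the complex estimator as a functional under a weighted unitary constraint and also reported an unbounded IF. Other work obtains robustness by replacing the estimator [7–9].

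A second line of work concerns the accumulation of errors. The asymptotic variance of deflationary FastICA depends on the extraction order [10]. For orthogonally decomposable tensors, Mu, Hsu and Goldfarb [11] proved that deflation by subtraction does not accumulate errors when the perturbation is small in operator norm. Auddy and Yuan [12] gave algorithm-independent bounds in the same norm. These results give no information about a remote outlier, whose effect is not small in that norm.

In practice, ICA often isolates an artifact in a few components and leaves the others usable [13]. This suggests a question about the functional of [6]: *if the contamination has arbitrary size and position, how many sources can it spoil?* We have found no earlier bound of this kind. An infinitesimal analysis cannot provide one, because it ignores that the weight in the constraint grows with the outlier and limits its leverage.

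We obtain three results for contamination confined to a subspace of dimension $m$, under Assumptions 1 and 2 below. First, the total loss of the symmetric functional is $O(m)$ (Theorem 1). Second, that of the deflationary functional is $O(\sqrt{mn})$, given weak noncircularity and a growth condition on the nonlinearity (Theorem 2). Third, both orders are optimal: for $n\ge2m$, no estimator obeying the constraint improves on order $m$, and deflation with the kurtosis cost reaches order $\sqrt{mn}$ (Theorem 3). The upper bounds cover both the kurtosis and Tukey nonlinearities for the sources in Table 1.

Section 2 defines the model and the functionals. Section 3 proves the upper bounds, Section 4 proves their sharpness, and Section 5 concludes. The lemmas are proved in the appendices.

## 2. Preliminaries

### 2.1. Complex-Valued ICA Model with Outliers

We write $^*$ for conjugation, $^H$ for the conjugate transpose, $\mathbf e_j$ for the coordinate vectors, and $\mathbf P_U$ for the orthogonal projector onto $U$. Unmarked norms are Euclidean or operator norms. A number $L\ge2$ is fixed, and $C$ denotes constants that depend only on $L$.

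The clean observation is $\mathbf x=\mathbf A\mathbf s\in\mathbb C^n$, $n\ge2$, with distribution $F$. The columns of $\mathbf A$ are $\mathbf a_1,\dots,\mathbf a_n$.

**Assumption 1.** *The matrix $\mathbf A$ is invertible. The sources are independent, $s_j$ and $-s_j$ have the same distribution, $E|s_j|^2=1$, and $E|s_j|^4\le L$.*

We put $\tau_j=Es_j^2$ and $\tau=\max_j|\tau_j|$, and we denote the kurtosis by $\kappa_j=E|s_j|^4-2-|\tau_j|^2$.

**Definition 1.** *Let $1\le m\le n$. A contamination of rank at most $m$ is a distribution*
$$F_t=(1-t)F+tF_o,\qquad 0\le t<1,$$
*where $F_o$ has a finite fourth moment and is concentrated on a complex linear subspace of dimension at most $m$.*

No bound is imposed on the fourth moment of $F_o$. Any $m$ point masses are allowed, and $m=1$ includes the distributions used in [6] to define the IF.

### 2.2. Symmetric and Deflationary Functionals

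Let $\mathbf m_t$ and $\mathbf C_t$ be the mean and covariance matrix of $F_t$. For a nonlinearity $G:[0,\infty)\to\mathbb R$, the cost and the weighted unitary constraint on $\mathbf B=(\mathbf b_1,\dots,\mathbf b_n)$ are
$$\mathcal J(\mathbf b)=E_{F_t}\{G(|\mathbf b^H(\mathbf x-\mathbf m_t)|^2)\},\qquad \mathbf B^H\mathbf C_t\mathbf B=\mathbf I. \tag{1}$$

**Definition 2.** *A symmetric solution is a global maximizer of $\sum_k\mathcal J(\mathbf b_k)$ under (1). A deflationary solution is a matrix in which each $\mathbf b_k$ is a global maximizer of $\mathcal J(\mathbf b)$ subject to $\mathbf b^H\mathbf C_t\mathbf b=1$ and $\mathbf b_l^H\mathbf C_t\mathbf b=0$ for $l<k$.*

The second notion is the functional of [6]. A cost that should be minimized is covered by changing the sign of $G$.

**Definition 3.** *The loss and the interference of the $k$th output are*
$$\ell_k=1-(1-t)\max_j|\mathbf b_k^H\mathbf a_j|^2,\qquad \iota_k=1-\frac{\max_j|\mathbf b_k^H\mathbf a_j|^2}{\sum_j|\mathbf b_k^H\mathbf a_j|^2}.$$

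Each output has unit power, of which source $j$ supplies $(1-t)|\mathbf b_k^H\mathbf a_j|^2$. By (1), these shares sum to at most one over $j$, and also over $k$. Hence $0\le\iota_k\le\ell_k\le1$, and outputs with $\ell_k<1/2$ recover distinct sources. We prove upper bounds for $\ell_k$ and lower bounds for $\iota_k$.

## 3. Robustness of the Complex-Valued FastICA Functionals

### 3.1. Nonlinearity

For $\|\mathbf v\|\le1$, put $\ell(\mathbf v)=1-\max_j|v_j|^2$. All derivatives are real derivatives, with $\mathbb C=\mathbb R^2$.

**Assumption 2.** *For some $\lambda>0$, the function $\gamma(y)=\lambda\{G(|y|^2/(1-t))-G(0)\}$ has the following properties.*

*(i) Smoothness: $\gamma$ is $C^2$, $\|D^r\gamma(y)\|\le L(1+|y|)^{4-r}$ for $r=1,2$, and*
$$\|D^2\gamma(y)-D^2\gamma(y')\|\le L(1+|y|+|y'|)\,|y-y'|.$$

*(ii) Margin: every unit vector $\mathbf w$ satisfies*
$$E\gamma(\mathbf w^H\mathbf s)\le\sum_j|w_j|^2E\gamma(s_j)-\ell(\mathbf w)/L. \tag{2}$$

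Condition (2) says, quantitatively, that the cost separates the *clean* sources. It is related to the convexity in squared coordinates used in [14]. Table 1 lists cases in which Assumption 2 holds.

**Table 1.** Admissible costs. Here $L$ depends only on $G$, on a fixed number $\kappa\in(0,1)$, and on the bound for the fourth moments.

| $G(u)$ | Sources | Range of $t$ |
|---|---|---|
| $u^2$ | $\kappa_j\ge\kappa$, any $\tau_j$ | $[0,1)$ |
| $-u^2$ | $\kappa_j\le-\kappa$, $\tau_j=0$ (e.g., QPSK, 16-QAM) | $[0,1)$ |
| $-\log(1+u)$, $-\log\cosh\sqrt u$, $-\sqrt{1+u}$, Tukey's $(1-u/\vartheta^2)_+^3$ | $s_j=\sqrt{\rho_j}\,\zeta_j$, with $\zeta_j$ standard circular Gaussian and independent of $\rho_j\in[\kappa,1/\kappa]$, $E\rho_j=1$, $\operatorname{Var}\rho_j\ge\kappa$ | $[0,1/2]$ |

Smoothness is immediate in each case. To check the margin, put $\pi_j=|w_j|^2$ and note that $\sum_j\pi_j(1-\pi_j)\ge\ell(\mathbf w)$. In the first two rows, take $\gamma(y)=\pm|y|^4$ and use
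$$E|\mathbf w^H\mathbf s|^4=\sum_j\kappa_j\pi_j^2+2+\Big|\sum_j\tau_jw_j^{*2}\Big|^2,\qquad \Big|\sum_j\tau_jw_j^{*2}\Big|^2\le\sum_j\pi_j|\tau_j|^2 .$$
In the last row, $G$ is convex and not affine. Thus $\Gamma(a)=E\gamma(\sqrt a\,\zeta_1)$, with $\lambda=1$, satisfies $\Gamma''\ge2c_0>0$ on $[\kappa,1/\kappa]$, uniformly in $t\le1/2$. Since $E\gamma(\mathbf w^H\mathbf s)=E\Gamma(\sum_j\pi_j\rho_j)$, strong convexity gives a gap of at least $c_0\sum_j\pi_j(1-\pi_j)\operatorname{Var}\rho_j$.

### 3.2. Symmetric Functional

**Theorem 1.** *Under Assumptions 1 and 2, for every contamination of rank at most $m$, every symmetric solution satisfies*
$$\sum_{k=1}^n\ell_k\le Cm .$$

We first pass to source coordinates. Let $\mathbf z$ be distributed as $\mathbf A^{-1}\mathbf x$ under $F_o$. It lies in a subspace $U$ with $\dim U\le m$. Denote its mean and covariance matrix by $\mathbf z_0$ and $\boldsymbol\Sigma$, and set
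$$\mathbf D=\frac t{1-t}\boldsymbol\Sigma+t\,\mathbf z_0\mathbf z_0^H,\qquad \mathbf T=(\mathbf I+\mathbf D)^{-1/2}.$$
With a vector $\mathbf w$ we associate
$$\mathbf v=\mathbf T\mathbf w,\quad \eta=\|\mathbf w\|^2-\|\mathbf v\|^2,\quad c=t\,\mathbf v^H\mathbf z_0,\quad \psi=\frac t{1-t}E\gamma\big(\mathbf v^H(\mathbf z-t\mathbf z_0)\big).$$
The quantities associated with $\mathbf w_k$ carry the subscript $k$.

Finally, let $J(\mathbf v,c)=C_1+E\gamma(\mathbf v^H\mathbf s-c)$, where $C_1=C_1(L)$ makes $0\le J\le C$ on $\Omega=\{\|\mathbf v\|\le1,\ |c|\le1\}$. Put $J_j=J(\mathbf e_j,0)$ and $\bar J(\mathbf v)=\sum_j|v_j|^2J_j$. The proof uses two lemmas.

**Lemma 1.** *Substitute $\mathbf A^H\mathbf b=(1-t)^{-1/2}\mathbf T\mathbf w$.*

*(a) The constraint in (1) says that $\mathbf W=(\mathbf w_1,\dots,\mathbf w_n)$ is unitary, and $\ell_k=\ell(\mathbf v_k)$.*

*(b) Up to a positive factor and an additive constant, the cost is $\tilde J(\mathbf w)=J(\mathbf v,c)+\psi$.*

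*(c) We have $\|\mathbf T\|\le1$ and $\mathbf T=\mathbf I$ on $U^\perp$. The quantities $c$ and $\psi$ depend only on $\mathbf P_U\mathbf w$ and vanish on $U^\perp$. For unitary $\mathbf W$, $\sum_k\eta_k\le m$.*

*(d) We have $|c|^2\le t\eta$ and $\frac t{1-t}E|\mathbf v^H(\mathbf z-t\mathbf z_0)|^2=\eta-|c|^2$.*

**Lemma 2.** *Let $0<\|\mathbf v\|\le1$ and $|c|^2\le\eta=1-\|\mathbf v\|^2$. Fix an index $j_0$ minimizing $J_j$.*

*(a) $J(\mathbf v,c)\le\bar J(\mathbf v)-\ell(\mathbf v)/L+C\eta$.*

*(b) $J(\mathbf v,c)\ge J_j-C(1-|v_j|^2)$ for every $j$.*

*(c) Suppose that $j\ne j_0$ and $\ell(\mathbf v)=1-|v_j|^2$. If $\mathbf h\perp\mathbf v$ and the derivative of $J(\cdot,c)$ at $\mathbf v$ vanishes on the complex line spanned by $\mathbf h$, then*
$$|h_j|\le C\Big|\sum_{i\ne j}\tau_iv_i^*h_i^*\Big|+C\ell(\mathbf v)\|\mathbf h\|.$$

**Proof.** See Appendix A. □

**Proof of Theorem 1.** *Step 1. A competitor with the same response to the outliers.* Let $\mathbf W$ be a solution, and put $Y=U+\mathbf W^HU$, so that $\dim Y\le2m$. Extend the restriction of $\mathbf W^H$ to $U$ to a unitary map of $Y$, and let this map be the identity on $Y^\perp$. Call its adjoint $\mathbf W'$.

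Then $\mathbf P_U\mathbf W'=\mathbf P_U\mathbf W$. By Lemma 1(c), corresponding columns have the same $c_k$ and $\psi_k$. The terms $\psi_k$ cancel, however large they are, and optimality gives
$$\sum_kJ(\mathbf v_k,c_k)\ge\sum_kJ(\mathbf v_k',c_k),\qquad \mathbf v_k'=\mathbf T\mathbf w_k'. \tag{3}$$

*Step 2. Comparison.* The matrix $\mathbf I-\mathbf T\mathbf W'$ vanishes on $Y^\perp$ and has norm at most 2. Therefore
$$\sum_k(1-|v'_{kk}|^2)\le2\operatorname{Re}\operatorname{tr}(\mathbf I-\mathbf T\mathbf W')\le8m .$$
By Lemma 2(b), the right side of (3) is at least $\sum_jJ_j-Cm$. Since $\sum_k|v_{kj}|^2\le1$ and $J_j\ge0$, Lemma 2(a) bounds the left side by $\sum_jJ_j-\sum_k\ell_k/L+Cm$. The theorem follows. □

### 3.3. Deflationary Functional

**Theorem 2.** *There is $\tau_0>0$, depending only on $L$, with the following property. Suppose that Assumptions 1 and 2 hold and $\tau\le\tau_0$. Suppose also that $\gamma(y)\le L|y|^2$ for all $y$, or that $\gamma(y)$ is a positive multiple of $|y|^4$. Then, for every contamination of rank at most $m$, every deflationary solution satisfies*
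$$\sum_{k=1}^n\ell_k^2\le Cm,\qquad\sum_{k=1}^n\ell_k\le C\sqrt{mn}.$$

Every entry of Table 1 meets the growth condition. The kurtosis rewards large responses to the outliers, and the next lemma shows that this reward is used up after $O(m)$ stages.

**Lemma 3.** *Let $\|\cdot\|_*$ be a seminorm vanishing on $U^\perp$, where $\dim U\le m$. Let $\mathbf w_1,\dots,\mathbf w_n$ be an orthonormal basis. Let $\sigma_k$ be the maximum of $\|\cdot\|_*$ on the unit sphere of $V_k=\operatorname{span}(\mathbf w_k,\dots,\mathbf w_n)$. If $C_0>0$ and $\|\mathbf w_k\|_*^4\ge\sigma_k^4-C_0$ for all $k$, then*
$$\sum_k\min(1,\|\mathbf w_k\|_*^4)\le(9+2C_0)m .$$

**Proof.** See Appendix B. □

**Proof of Theorem 2.** Let $V_k$ be as in Lemma 3, and put $Z_k=V_k\cap U^\perp$. Let $M_k$ be the maximum of $J(\cdot,0)$ on the unit sphere of $Z_k$, with $M_k=0$ if $Z_k=\{0\}$. The sequence $M_k$ is nonnegative and nonincreasing. Define
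$$d_k=(\bar J(\mathbf v_k)-M_k)_+,\qquad\beta_k=\eta_k+\min\{1,(\psi_k)_+\}.$$

*Step 1. Reduction to the numbers $d_k$.* We claim that $\sum_k\beta_k\le Cm$. If $\gamma(y)\le L|y|^2$, Lemma 1(d) gives $\psi_k\le L\eta_k$, and the claim follows. If $\gamma$ is a positive multiple of $|y|^4$, then $\psi^{1/4}$ is a seminorm. Since $0\le J\le C$, the vector $\mathbf w_k$ maximizes $\psi$ on the unit sphere of $V_k$ up to an error $C$, so Lemma 3 applies.

On $Z_k$ we have $\tilde J=J(\cdot,0)$. Optimality, or $J\ge0$ when $Z_k=\{0\}$, gives $M_k\le J(\mathbf v_k,c_k)+(\psi_k)_+$. Lemma 2(a) and $\ell_k\le1$ now yield
$$\ell_k\le C(d_k+\beta_k),\qquad \ell_k^2\le C(d_k^2+\beta_k). \tag{4}$$

*Step 2. The space $Z_k$ is close to a coordinate subspace.* Fix $k$, let $\boldsymbol\Pi=\mathbf P_{Z_k}$, and put
$$q_j=\|\boldsymbol\Pi\mathbf e_j\|^2,\qquad p_j=\sum_{l\ge k}|v_{lj}|^2=\|\mathbf P_{V_k}\mathbf T\mathbf e_j\|^2,\qquad\Lambda=\sum_{l<k}\ell_l^2 .$$
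Since $\boldsymbol\Pi\mathbf T=\boldsymbol\Pi$, we have $q_j\le p_j$. Moreover,
$$\sum_jp_j\le n-k+1,\qquad\sum_jq_j=\dim Z_k\ge n-k+1-m. \tag{5}$$

Call a stage $l<k$ *good* if $\ell_l<1/2$ and its strongest source $j(l)$ differs from $j_0$. These sources are distinct, and their set $S$ has at least $k-2-4\Lambda$ elements. Put $Q=\sum_{j\in S}q_j$ and $Q'=\sum_{j\notin S}(1-q_j)$. By (5),
$$Q'=n-|S|-\dim Z_k+Q\le Q+m+1+4\Lambda. \tag{6}$$

Let $l$ be good and let $\mathbf h\in Z_k$ be a unit vector. The curve $\mathbf w_l\cos\varphi+\mathbf h\sin\varphi$ is feasible at stage $l$, and its projection onto $U$ changes only by $O(\varphi^2)$. Hence its cost is $J(\mathbf v_l+\varphi\mathbf h,c_l)+\psi_l+O(\varphi^2)$. It follows that the derivative of $J(\cdot,c_l)$ at $\mathbf v_l$ vanishes on $Z_k$. Also $\mathbf h^H\mathbf v_l=\mathbf h^H\mathbf w_l=0$.

Let $\mathbf y_l$ have entries $\tau_iv_{li}^*$ for $i\ne j(l)$ and zero at $j(l)$. Lemma 2(c), maximized over $\mathbf h$, gives
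$$\sqrt{q_{j(l)}}\le C\|\boldsymbol\Pi\mathbf y_l\|+C\ell_l. \tag{7}$$

Collect these vectors in a matrix $\mathbf Y$. We have $\|\mathbf Y\|\le2\tau$, because $\|\mathbf T\mathbf W\|\le1$ and the deleted entries lie in distinct rows and columns. The rows of $\mathbf Y$ outside $S$ have squared Frobenius norm at most $\tau^2\sum_{j\notin S}(1-p_j)\le\tau^2Q'$. Splitting $\mathbf Y$ into its rows inside and outside $S$, we obtain
$$\|\boldsymbol\Pi\mathbf Y\|_F\le2\tau\sqrt Q+\tau\sqrt{Q'}.$$
Together with (6) and (7), this gives $Q\le C\tau^2(Q+m+\Lambda)+C\Lambda$. For sufficiently small $\tau_0$, we conclude that $Q+Q'\le C(m+\Lambda)$. By (5), (4) and Step 1,
$$\sum_jp_j(1-q_j)\le\sum_j(p_j-q_j)+\sum_jq_j(1-q_j)\le m+Q+Q'\le C\Big(m+\sum_{l<k}d_l^2\Big). \tag{8}$$

*Step 3. Few remaining sources exceed the current level.* Applying Lemma 2(b) to $\boldsymbol\Pi\mathbf e_j/\sqrt{q_j}$ gives
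$$(J_j-M_k)_+\le C(1-q_j). \tag{9}$$
This is trivial when $q_j=0$. For $r\ge M_k$, we have $(\bar J(\mathbf v_l)-r)_+\le\sum_j|v_{lj}|^2(J_j-r)_+$, since $r\ge0$ and $\|\mathbf v_l\|\le1$. Summing over $l\ge k$ and using (8) and (9), we find
$$\sum_{l\ge k}(\bar J(\mathbf v_l)-r)_+\le C\Big(m+\sum_{l<k}d_l^2\Big),\qquad r\ge M_k. \tag{10}$$

*Step 4. Integration over the level.* For $r\ge0$, define
$$\phi(r)=\sum_{l:\,M_l\le r}(\bar J(\mathbf v_l)-r)_+,\qquad\Psi(r)=\int_r^\infty\phi(r')\,dr'.$$
Every $l$ with $M_l\ge r$ contributes exactly $d_l^2/2$ to $\Psi(r)$. Apply (10) with the first $k$ for which $M_k\le r$; if there is none, then $\phi(r)=0$. We get $\phi(r)\le C(m+\Psi(r))$.

Since $\phi$ vanishes beyond $\max_jJ_j\le C$, Gronwall's inequality gives $\frac12\sum_ld_l^2=\Psi(0)\le Cm$. The first assertion follows from (4), and the second from the Cauchy–Schwarz inequality. □

**Remark 1.** The number of outputs with loss at least $\delta$ is at most $Cm/\delta$ in Theorem 1 and at most $Cm/\delta^2$ in Theorem 2, for every $n$. The theorems do not protect any particular source.

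**Remark 2.** If all $J_j$ are equal, as they are for identically distributed sources, the total loss in Theorem 2 is at most $Cm\log(en/m)$. Indeed, in this case $d_k\le(J_1-M_k)_+$. For $k\le n-m$, the bounds (5), (8) and (9) give $d_k\le Cm/(n-k+1-m)$. Now sum (4), using $\ell_k\le1$ for the last $2m$ stages.

**Corollary 1.** *Fix $n$ and $m$, and suppose that the hypotheses of Theorem 1 or Theorem 2 hold at $t=0$. Compute the corresponding estimator from $N$ independent clean observations and $m$ arbitrary points, and put $t=m/(N+m)$ in Definition 3. Almost surely, for all sufficiently large $N$, the conclusion of that theorem holds simultaneously for all positions of the $m$ points.*

**Proof.** Standardize the clean sample in source coordinates to have mean zero and identity covariance. This affine map tends to the identity, so it changes each $\ell_k$ by $o(1)$, uniformly in the outliers. Lemma 1 uses only these two moments and therefore applies with an empirical version $\hat J$ of $J$.

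By Assumption 2(i) and the uniform law of large numbers, $\xi_N=\|\hat J-J\|_{C^1(\Omega)}\to0$ almost surely. This quantity does not involve the positions of the outliers. Lemma 2 holds for $\hat J$ with an additional error $C\xi_N$ in (a) and (b), and $C\xi_N\|\mathbf h\|$ in (c). The two proofs then give their bounds with $m+n\xi_N$ in place of $m$. □

## 4. Sharpness of the Bounds

**Theorem 3.** *(a) Let Assumption 1 hold, with $n\ge2m$ and $0<t<1$. There is a distribution $F_o$ on $m$ points for which every matrix satisfying the constraint in (1) has $\sum_k\iota_k\ge m/3$.*

*(b) There are absolute constants $\theta>0$ and $p_0$ with the following property. Let $G(u)=u^2$, $0<t\le1/20$ and $n\ge p_0m$. There are circular sources with kurtoses in $[1,2]$ and a distribution $F_o$ on $m$ points for which every deflationary solution has at least $n/3$ outputs with*
$$\iota_k\ge\theta\sqrt{m/n}.$$
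*In particular, $\sum_k\iota_k\ge\theta\sqrt{mn}/3$ and $\sum_k\iota_k^2\ge\theta^2m/3$.*

The sources in (b) satisfy the hypotheses of Theorems 1 and 2 with an absolute $L$. On the same data, the symmetric functional therefore has total loss $O(m)$.

The construction uses slowly decreasing kurtoses and an outlier with geometrically decreasing coordinates. Each extraction then passes the error on to the next sources. Put $K(\mathbf w)=\sum_j\kappa_j|w_j|^4$.

**Lemma 4.** *There are absolute constants $\theta>0$ and $p_0\ge6$ such that the following holds for $p\ge p_0$. In $\mathbb C^p$, set*
$$\varepsilon=\theta/\sqrt p,\qquad\kappa_j=2-j/p,\qquad u_j=e^{-\varepsilon j}.$$
*Let $\mathbf w_k$ maximize $K$ among the unit vectors orthogonal to $\mathbf u,\mathbf w_1,\dots,\mathbf w_{k-1}$. Then $\ell(\mathbf w_k)\ge3\varepsilon/2$ for every $k\le p/2$.*

**Proof.** See Appendix C. □

**Proof of Theorem 3.** *Step 1. Remote outliers.* For orthonormal vectors $\mathbf u_1,\dots,\mathbf u_m$ spanning $U$, let $F_o$ be uniform on the points $R\mathbf A\mathbf u_i$. Then $\mathbf D=R^2\mathbf D_0$ with $\mathbf D_0\ge(t/m)\mathbf P_U$. As $R\to\infty$, we have $\mathbf T\to\mathbf P_{U^\perp}$, and $R\mathbf T\to\mathbf D_0^{-1/2}$ on $U$.

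*Step 2. Proof of (a).* Take $\mathbf u_i=(\mathbf e_{2i-1}+\mathbf e_{2i})/\sqrt2$. For $\mathbf v\in U^\perp$ we have $|v_{2i-1}|=|v_{2i}|$ for $i\le m$. Thus
$$\|\mathbf v\|^2-\max_j|v_j|^2\ge\tfrac12\sum_{j\le2m}|v_j|^2 .$$
Over the columns of $\mathbf P_{U^\perp}\mathbf W$, the right side sums to $m/2$. Since $\iota_k\ge\|\mathbf v_k\|^2-\max_j|v_{kj}|^2$, part (a) holds for large $R$, uniformly in $\mathbf W$.

*Step 3. The limiting cost in (b).* Let $p=\lfloor n/m\rfloor$. Form $m$ blocks of $p$ sources. Give each block the kurtoses of Lemma 4, and let $\mathbf u_i$ be the normalized vector $\mathbf u$ in block $i$. Each remaining source has kurtosis 1 and forms its own block. A circular source of kurtosis $\kappa_j$ is obtained by taking a uniform phase and $|s_j|^2\in\{0,2+\kappa_j\}$ with mean one.

Take $\gamma(y)=|y|^4$ and write $\mathbf w=\mathbf r+\mathbf h$, with $\mathbf r\in U^\perp$ and $\mathbf h\in U$. By Step 1, the cost converges uniformly on the unit sphere, up to an additive constant, to
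$$\tilde J_\infty(\mathbf w)=K(\mathbf r)+2\|\mathbf r\|^4+4|c|^2\|\mathbf r\|^2+\Phi(\mathbf h).$$
Here $c$ denotes its limiting value, and $\Phi$, the limit of $|c|^4+\psi$, is homogeneous of degree four. Lemma 1(d) and Jensen's inequality give
$$|c|^2\le\|\mathbf h\|^2,\qquad\Phi(\mathbf h)\ge\frac{(1-t)^3}t\|\mathbf h\|^4\ge17\|\mathbf h\|^4 .$$
If $\mathbf h=\sqrt a\,\hat{\mathbf h}$, where $\hat{\mathbf h}\in U$ is a unit vector and $a<1$, then
$$\tilde J_\infty(\mathbf w)\le4(1-a)+a^2\Phi(\hat{\mathbf h})<\Phi(\hat{\mathbf h})=\tilde J_\infty(\hat{\mathbf h}).$$
By induction, the first $m$ vectors of a deflationary solution for $\tilde J_\infty$ span $U$. The others successively maximize $K$ on $U^\perp$.

*Step 4. Conclusion.* The function $K$ is positive, additive over blocks, and homogeneous of degree four. Hence each successive maximizer lies in a single block, and the vectors in each block of size $p$ are as in Lemma 4. At least $m\lfloor p/2\rfloor\ge n/3$ of them have $\ell(\mathbf w_k)\ge\frac32\theta\sqrt{m/n}$.

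Every limit point of deflationary solutions as $R\to\infty$ is a solution for $\tilde J_\infty$, because the costs converge uniformly and the projectors onto the feasible subspaces converge. Along such a subsequence, $\iota_k\to\ell(\mathbf w_k)$ for $k>m$. By compactness, (b) holds for all sufficiently large $R$. □

## 5. Conclusions

Under Assumptions 1 and 2, contamination of rank $m$ costs the symmetric functional a total loss of order at most $m$, however large the outliers are. No estimator obeying the weighted unitary constraint has a better worst-case order when $n\ge2m$. Under the additional hypotheses of Theorem 2, the bound for deflation is $\sqrt{mn}$, and the kurtosis cost attains it.

These results concern global maximizers, not the convergence of the fixed-point iteration. The constants have not been optimized. The deflationary lower bound is proved only for the kurtosis cost, and we do not know whether Theorem 2 holds for strongly noncircular sources.

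## Appendix A

**Proof of Lemma 1.** In source coordinates, $F_t$ has mean $t\mathbf z_0$ and covariance matrix
$$(1-t)\mathbf I+t\boldsymbol\Sigma+t(1-t)\mathbf z_0\mathbf z_0^H=(1-t)\mathbf T^{-2}.$$
This proves (a), and substitution in (1) proves (b).

The matrix $\mathbf D$ is positive semidefinite with range in $U$. Hence $\mathbf T$ is a Hermitian contraction that preserves $U$ and equals $\mathbf I$ on $U^\perp$. Also $\sum_k\eta_k=\operatorname{tr}(\mathbf I-\mathbf T^2)\le m$. This gives (c). Finally,
$$\eta=\mathbf v^H\mathbf D\mathbf v=\tfrac t{1-t}\mathbf v^H\boldsymbol\Sigma\mathbf v+t|\mathbf v^H\mathbf z_0|^2 ,$$
from which both statements in (d) follow. □

**Proof of Lemma 2.** Independence gives $E|\mathbf h^H\mathbf s|^4\le(L+3)\|\mathbf h\|^4$. By Hölder's inequality and Assumption 2(i), the function $J$, its first two derivatives, and the Lipschitz constant of $D^2J$ are bounded by $C$ on $\Omega$. By symmetry of the sources, $J$ is even in $c$.

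(a) Put $\hat{\mathbf v}=\mathbf v/\|\mathbf v\|$. We have $\|\mathbf v-\hat{\mathbf v}\|\le\eta$ and $|c|^2\le\eta$, so $|J(\mathbf v,c)-J(\hat{\mathbf v},0)|\le C\eta$. Also $|\bar J(\mathbf v)-\bar J(\hat{\mathbf v})|\le C\eta$ and $\ell(\mathbf v)\le\ell(\hat{\mathbf v})+\eta$. Now apply (2) to $\hat{\mathbf v}$.

(b) Since $\gamma$ is radial, we may rotate the phases of $\mathbf v$ and $c$ so that $v_j\ge0$. Put $\boldsymbol\delta=\mathbf v-\mathbf e_j$ and $\ell=1-v_j^2$. Then
$$|\delta_j|\le\ell,\qquad\|\boldsymbol\delta\|^2\le2\ell,\qquad|c|^2\le\ell .$$
By independence, symmetry and radiality, the derivative of $J$ at $(\mathbf e_j,0)$ in the direction $(\mathbf h,c)$ equals $\lambda_j\operatorname{Re}h_j$, with $\lambda_j$ real and $|\lambda_j|\le C$. Taylor's formula proves (b).

(c) Keep this normalization. Write the averaged Hessian as
$$E\{D^2\gamma(s_j)\}[a,a']=\mu_j\operatorname{Re}(a^*a')+\operatorname{Re}(\omega_jaa'),$$
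where $\mu_j$ is real and $|\mu_j|,|\omega_j|\le C$. Expand the derivative of $J(\cdot,c)$ about $(\mathbf e_j,0)$. The term linear in $c$ vanishes by evenness, and terms involving two different sources vanish by independence. The derivative at $\mathbf v$ in the direction $\mathbf h$ is therefore
$$\operatorname{Re}\Big\{\lambda_jh_j^*+\mu_j\sum_{i\ne j}v_ih_i^*+\omega_j\sum_{i\ne j}\tau_iv_i^*h_i^*\Big\}+O(\ell\|\mathbf h\|).$$
Orthogonality gives $\sum_{i\ne j}v_ih_i^*=-h_j^*+O(\ell\|\mathbf h\|)$. Using both $\mathbf h$ and $\sqrt{-1}\,\mathbf h$, we obtain
$$|\lambda_j-\mu_j|\,|h_j|\le C\Big|\sum_{i\ne j}\tau_iv_i^*h_i^*\Big|+C\ell\|\mathbf h\|.$$

It remains to bound $\lambda_j-\mu_j$ from below. Consider the curves $\mathbf e_j\cos\varphi+\chi\,\mathbf e_{j_0}\sin\varphi$ for $\chi=1$ and $\chi=\sqrt{-1}$. The second derivatives of $J(\cdot,0)$ along them at $\varphi=0$ have average $\mu_j-\lambda_j$. By (2) and $J_{j_0}\le J_j$, each is at most $-2/L$. Hence $\lambda_j-\mu_j\ge2/L$. □

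## Appendix B

**Proof of Lemma 3.** The numbers $\sigma_k$ are nonincreasing. Let $r$ be the number of indices with $\sigma_k^4\ge2C_0$. We first show that $r\le9m$, and may assume $r\ge1$.

By the Hahn–Banach theorem, there are linear functionals $f_k$ with $|f_k|\le\|\cdot\|_*$ and $f_k(\mathbf w_k)=\|\mathbf w_k\|_*$. They vanish on $U^\perp$, so the matrix
$$X_{kl}=\sigma_kf_k(\mathbf w_l)/\sigma_l^2,\qquad1\le k,l\le r,$$
has rank at most $m$. Its diagonal entries are at least $2^{-1/4}$. For every $i$ and $k$,
$$\sum_{l\ge i}|f_k(\mathbf w_l)|^2\le\sigma_i^2. \tag{A1}$$

Taking $i=k$ gives $\sum_{l>k}|f_k(\mathbf w_l)|^2\le\sigma_k^2-\|\mathbf w_k\|_*^2\le C_0/\sigma_k^2$. Therefore
$$\sum_{k<l\le r}|X_{kl}|^2\le C_0/\sigma_r^4\le1/2 .$$

Group the indices $l\le k$ according to $2^a\le\sigma_l/\sigma_k<2^{a+1}$, for $a=0,1,\dots$. Apply (A1) at the first index of each nonempty group. Group $a$ contributes at most $4^{1-a}$ to $\sum_l|X_{kl}|^2$. Each row thus has squared norm at most $16/3+1/2<6$.

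The standard inequality $|\operatorname{tr}\mathbf X|^2\le\operatorname{rank}(\mathbf X)\|\mathbf X\|_F^2$ (see, e.g., [15]) now gives $r^2/\sqrt2\le6mr$. Hence $r\le9m$.

If $r<n$, let $Y$ be the orthogonal complement of $V_{r+1}\cap U^\perp$ in $V_{r+1}$. Then $\dim Y\le m$, and $\|\mathbf w_k\|_*\le\sigma_{r+1}\|\mathbf P_Y\mathbf w_k\|$ for $k>r$. Consequently,
$$\sum_{k>r}\|\mathbf w_k\|_*^4\le2C_0\sum_{k>r}\|\mathbf P_Y\mathbf w_k\|^2\le2C_0m .$$
The first $r$ terms of the sum in the lemma contribute at most $9m$. □

## Appendix C

**Proof of Lemma 4.** Here $C$ and the constants in $O(\cdot)$ are absolute. We choose $\theta$ small and then $p_0$ large, so that $\varepsilon$ is small and $e^{-\varepsilon p}\le\varepsilon$.

Let $V_k=\{\mathbf u,\mathbf w_1,\dots,\mathbf w_{k-1}\}^\perp$, and let $\mathbf g_i$ have entries $g_{ij}=\kappa_j|w_{ij}|^2w_{ij}$. Stationarity gives $\mathbf P_{V_i}\mathbf g_i=K(\mathbf w_i)\mathbf w_i$ with $K(\mathbf w_i)>0$. Hence
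$$V_k=\{\mathbf u,\mathbf g_1,\dots,\mathbf g_{k-1}\}^\perp .$$
We prove the lemma by induction, together with the statement
$$g_{ii}\ne0,\qquad|g_{ij}/g_{ii}|\le\varepsilon^2e^{-2\varepsilon|i-j|}\quad(j\ne i). \tag{A2}$$
Let $k\le p/2$ and assume (A2) for $i<k$. Split the coordinates into $\mathcal D=\{1,\dots,k-1\}$ and $\mathcal R=\{k,\dots,p\}$.

*Step 1. The feasible subspace.* We use a weighted Neumann series, as in the theory of matrices with off-diagonal decay [16]. Put $\varpi_a=e^{-3\varepsilon|a|/2}$. Then
$$\sum_le^{-2\varepsilon|i-l|}\varpi_{l-j}\le\frac5\varepsilon\varpi_{i-j},\qquad\sum_{a\ge0}\varpi_a^2\le\frac1\varepsilon .$$
By (A2), the equations $\mathbf g_i^H\mathbf h=0$, $i<k$, can be solved by a series with ratio at most $5\varepsilon$. They become $\mathbf h_{\mathcal D}=\boldsymbol\Theta\mathbf h_{\mathcal R}$, where
$$|\Theta_{ij}|\le2\varepsilon^2\varpi_{j-i}=2\varepsilon^2\varpi_{k-i}\varpi_{j-k},\qquad\|\boldsymbol\Theta\|\le2\varepsilon. \tag{A3}$$

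In the remaining equation $\mathbf u^H\mathbf h=0$, the coefficient of $h_j$ becomes $u_j+\sum_{i<k}u_i\Theta_{ij}$. By (A3), this equals $u_j(1+O(\varepsilon))$. Thus $V_k=\{(\boldsymbol\Theta\mathbf y,\mathbf y):\mathbf y\perp\boldsymbol\nu\}$ for a unit vector $\boldsymbol\nu\in\mathbb C^{\mathcal R}$ with
$$|\nu_j|^2=2\varepsilon e^{-2\varepsilon(j-k)}(1+O(\varepsilon)). \tag{A4}$$
The normalization uses $k\le p/2$ and $e^{-\varepsilon p}\le\varepsilon$. For $j\in\mathcal R$, the maximum $P_j$ of $|h_j|^2$ over unit vectors of $V_k$ satisfies
$$1-|\nu_j|^2-4\varepsilon^2\le P_j\le1-|\nu_j|^2. \tag{A5}$$

*Step 2. The maximizer is concentrated on coordinate $k$.* Write $\mathbf w=\mathbf w_k$. By (A5),
$$K(\mathbf w)\ge\kappa_kP_k^2\ge\kappa_k(1-2|\nu_k|^2)-C\varepsilon^2 .$$
Since $\|\mathbf w_{\mathcal D}\|\le2\varepsilon$, we also have $K(\mathbf w)\le\kappa_k\max_{j\in\mathcal R}|w_j|^2+C\varepsilon^4$. Hence some $j\ge k$ has $|w_j|^2\ge1-C\varepsilon$. For this $j$,
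$$K(\mathbf w)\le\kappa_jP_j^2+2(1-|w_j|^2)^2\le\kappa_j(1-2|\nu_j|^2)+C\varepsilon^2 .$$

If $j>k$, then (A4) gives $|\nu_k|^2-|\nu_j|^2\le C\varepsilon^2(j-k)$. Comparing the bounds on $K(\mathbf w)$ yields $\kappa_k-\kappa_j\le C\varepsilon^2(j-k)$. But $\kappa_k-\kappa_j=\varepsilon^2(j-k)/\theta^2$, which is a contradiction for small $\theta$. So $j=k$, and
$$3\varepsilon/2\le|\nu_k|^2\le\ell(\mathbf w)\le C\varepsilon .$$

*Step 3. Closing the induction.* The vector $\mathbf f=\mathbf g_k-K(\mathbf w)\mathbf w$ is orthogonal to $V_k$. Therefore
$$\mathbf f_{\mathcal R}+\boldsymbol\Theta^H\mathbf f_{\mathcal D}=\alpha\boldsymbol\nu \tag{A6}$$
for some $\alpha\in\mathbb C$. Its entries are $f_j=(\kappa_j|w_j|^2-K(\mathbf w))w_j$. Step 2 gives $|f_k|\le C\varepsilon$, and $|w_j|/2\le|f_j|\le2|w_j|$ for $j\ne k$. It follows that $\|\mathbf f_{\mathcal D}\|\le4\varepsilon$ and $|\alpha|\le C\sqrt\varepsilon$.

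By (A3), $|(\boldsymbol\Theta^H\mathbf f_{\mathcal D})_j|\le C\varepsilon^{5/2}\varpi_{j-k}$. Equations (A4) and (A6) then give
$$|w_j|\le C\varepsilon e^{-\varepsilon(j-k)}\qquad(j>k).$$
For $i<k$, (A3) and the Cauchy–Schwarz inequality give $|w_i|\le2\varepsilon^{3/2}\varpi_{k-i}$. Consequently,
$$|g_{kj}/g_{kk}|\le C\varepsilon^3e^{-3\varepsilon|j-k|}\qquad(j\ne k).$$
This implies (A2) for $i=k$ when $\varepsilon$ is small. The constants do not depend on $k$, so the induction is complete. □

## References

1. Bingham, E.; Hyvärinen, A. A fast fixed-point algorithm for independent component analysis of complex valued signals. *Int. J. Neural Syst.* **2000**, *10*, 1–8.
2. Novey, M.; Adali, T. On extending the complex FastICA algorithm to noncircular sources. *IEEE Trans. Signal Process.* **2008**, *56*, 2148–2154.
3. Ollila, E. The deflation-based FastICA estimator: Statistical analysis revisited. *IEEE Trans. Signal Process.* **2010**, *58*, 1527–1541.
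4. Chao, J.C.; Douglas, S.C. A robust complex FastICA algorithm using the Huber M-estimator cost function. In *Independent Component Analysis and Signal Separation*; Springer: Berlin/Heidelberg, Germany, 2007.
5. E, J.; Ye, J.; He, L.; Jin, H. Performance analysis for complex-valued FastICA and its improvement based on the Tukey M-estimator. *Digit. Signal Process.* **2021**, *115*, 103077.
6. E, J.; Yang, M. Complex-valued FastICA estimator with a weighted unitary constraint: A robust and equivariant estimator. *Mathematics* **2024**, *12*, 1840.
7. Chen, P.; Hung, H.; Komori, O.; Huang, S.-Y.; Eguchi, S. Robust independent component analysis via minimum divergence estimation. arXiv:1210.5578.
8. Kothari, P.K.; Steurer, D. Outlier-robust moment-estimation via sum-of-squares. arXiv:1711.11581.
9. Heinonen, L.; Virta, J. A method for sparse and robust independent component analysis. arXiv:2502.04046.
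10. Nordhausen, K.; Ilmonen, P.; Mandal, A.; Oja, H.; Ollila, E. Deflation-based FastICA reloaded. In *Proceedings of the 19th European Signal Processing Conference*, 2011.
11. Mu, C.; Hsu, D.; Goldfarb, D. Successive rank-one approximations for nearly orthogonally decomposable symmetric tensors. *SIAM J. Matrix Anal. Appl.* **2015**, *36*, 1638–1659.
12. Auddy, A.; Yuan, M. Perturbation bounds for (nearly) orthogonally decomposable tensors. arXiv:2007.09024.
13. Jung, T.-P.; Makeig, S.; Humphries, C.; Lee, T.-W.; McKeown, M.J.; Iragui, V.; Sejnowski, T.J. Removing electroencephalographic artifacts by blind source separation. *Psychophysiology* **2000**, *37*, 163–178.
14. Belkin, M.; Rademacher, L.; Voss, J. Eigenvectors of orthogonally decomposable functions. *SIAM J. Comput.* **2018**, *47*, 547–615.
15. Alon, N. Perturbed identity matrices have high rank: Proof and applications. *Combin. Probab. Comput.* **2009**, *18*, 3–15.
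16. Jaffard, S. Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **1990**, *7*, 461–476.
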